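# Reducing Vector Autoregressive Models to Regression with Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for structured vector autoregressive (VAR) models resemble those for independent data, but they are proved one estimator at a time and deteriorate near instability. We show that the dependence can instead be removed from the data. Consider a first-order Gaussian VAR in dimension $p$, with identity noise covariance and a transition matrix of bounded spectral norm. The process may be stable, have unit roots, or be explosive. A randomized polynomial-time procedure turns one trajectory of length $T\ge Cp$ into $cT$ independent samples from a Gaussian linear regression with the same coefficient matrix, up to total variation error $e^{-cT}$. The new noise covariance is within 1% of the identity. It can be made exactly the identity, with polynomially small error, when $T\gtrsim p\log p$. High-probability guarantees for this regression model therefore transfer to the VAR, for every structure and every loss. The length requirement is optimal up to the constant: for $T\le p-3$, there are stable stationary models in which the sign of a coefficient of size $1/2$ can hardly be guessed better than by a coin toss. For uniformly stable models we also prove a reverse reduction, and a nearly lossless forward reduction for any order and unknown noise covariance.

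## 1 Introduction

Structured estimation is well understood in the linear model with independent samples,
$$y_i=Az_i+\xi_i,\qquad i=1,\dots,n.\tag{1}$$
For Gaussian $z_i$ and $\xi_i$, the error of a norm-regularized estimator is controlled by Gaussian widths of sets associated with the norm [2, 3]. Exact tests, confidence sets and minimax lower bounds are also available.

A VAR model of order $d$ is
$$x_t=A_1x_{t-1}+\dots+A_dx_{t-d}+\epsilon_t,\qquad t=1,\dots,T,\tag{2}$$
where $x_t\in\mathbb R^p$ and the $\epsilon_t\sim N(0,\Sigma)$ are independent. Each response later becomes a covariate, so results for (1) do not apply. Melnyk and Banerjee [1] studied (2) under any row-separable norm. Their bounds have the same form as for (1), and they concluded that temporal dependence does not harm estimation. However, these bounds concern one estimator and one loss, and their constants involve the peak of the spectral density, which diverges near a unit root.

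We ask whether this conclusion holds for the data themselves. *Is one trajectory at least as informative as a comparable number of independent samples, for every statistical problem and however strong the dependence?* For $d=1$, known $\Sigma$ and a transition matrix of bounded norm, the answer changes at $T\asymp p$.

- If $T\ge Cp$, the trajectory can be converted into $cT$ independent samples from (1), with noise covariance within 1% of $\Sigma$ (Theorem 4.1). No stability, mixing or stationarity is assumed.
- If $T\gtrsim p\log p$, the noise covariance can be made exactly $\Sigma$ (Theorem 4.2).
- If $T\le p-3$, not even 100 such samples can be produced uniformly over this class (Theorem 4.3).

Two further results concern uniformly stable models. For $d=1$ and $x_0=0$ the conversion can be reversed (Theorem 4.4). Minimax risks for the VAR then agree with those of Gaussian denoising, up to a constant factor in the sample size. In the setting of [1], with any $d$ and unknown $\Sigma$, there is an estimator that is Gaussian up to a small total variation error and nearly fully efficient once $T\gtrsim dp\log(dp)$ (Theorem 4.5).

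Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results and their consequences, and Section 5 concludes. The proofs are in Appendices A to F.

## 2 Related Work

Basu and Michailidis [4] analyzed the Lasso for stable VAR models through the spectral density, and [1] extended this approach to general norms. Tyagi and Efimov [5] treat arbitrary convex constraints under strict stability, and describe the marginally stable case as particularly difficult. They also report that they could not validate an inequality between chaining functionals used in [1]. Our proofs use no result from [1].

Without strict stability, least squares has been analyzed for unstructured models [6, 7] and under linear restrictions [8]. It can be inconsistent when explosive roots are repeated [7, 9]. Asymptotic inference that is uniform in the degree of persistence has been developed in fixed dimension [10, 11, 12].

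The classical route to independent samples is to discard observations between blocks [13]. For a Gaussian VAR this costs a factor of the relaxation time multiplied by $\log(pT)$, and it gives nothing at a unit root. Asymptotic equivalence with regression or white noise is known for univariate stationary models [14, 15]. Sequential methods give Gaussian pivots for scalar autoregressions [16, 17], and predictable weights reduce the bias of least squares in higher dimension [18]. Theorem 4.5 builds on the martingale idea in those papers. To our knowledge, no earlier reduction works in dimension proportional to $T$, or covers multivariate models with unit and explosive roots.

Our main intermediate step converts a Gaussian sample into a noisy observation of its precision matrix. A $k\times k$ Wishart matrix is itself close to Gaussian only with $N\gg k^3$ samples [19]. Bresler and Harbuzova [20] use Gram–Schmidt orthogonalization to reduce spiked covariance models to spiked Wigner models. Our step treats every well-conditioned precision matrix, with $N\ge Ck$.

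Several ingredients are borrowed. Conditioning on alternate sites is Besag's coding method [21]. Lemma A.1 is an adaptive form of the comparison of linear normal experiments [22], and a related principle appears in differential privacy [23]. Lemma A.2 uses the distance argument of [24]. Lemma C.1 is close in spirit to Bernoulli factories [25] and to the signed kernels of [26], and its positivity proof is the Heilmann–Lieb induction [27].

## 3 VAR Model and Reductions

### 3.1 Setting

Except in Theorem 4.5, we consider
$$x_t=Ax_{t-1}+\epsilon_t,\qquad \epsilon_t\sim N(0,I_p),\qquad \|A\|\le K,\tag{3}$$
and observe $x_0,\dots,x_T$. Here $\|\cdot\|$ is the spectral norm and $K\ge1$ is known. The initial state is independent of $\epsilon_1,\dots,\epsilon_T$. Its law is otherwise arbitrary and may depend on $A$. A known covariance $\Sigma\succ0$ is handled by passing to $\Sigma^{-1/2}x_t$, in which case $K$ bounds $\|\Sigma^{-1/2}A\Sigma^{1/2}\|$.

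The letter $G$, with or without indices, denotes a matrix of independent $N(0,1)$ entries. A *procedure* is a randomized map of the data that does not depend on the unknown parameters. It *produces $Y$ with error $\delta$* if, for all admissible parameters, the law of its output is within total variation distance $\delta$ of the law of $Y$. Errors add under composition. All our procedures use polynomially many real arithmetic operations, matrix factorizations and draws from fixed univariate laws.

### 3.2 Properties of the Trajectory

Regressing $x_t$ on $x_{t-1}$ gives a design that depends on the noise. Regressing on both neighbors avoids this. Put $\Theta=I+A^\top A$. For $0<t<T$, only two factors of the joint density contain $x_t$, so
$$x_t\mid (x_s)_{s\ne t}\ \sim\ N\big(\Theta^{-1}(Ax_{t-1}+A^\top x_{t+1}),\ \Theta^{-1}\big).\tag{4}$$
States at non-adjacent times are conditionally independent given all the others. They therefore form an exact fixed-design regression, whatever the eigenvalues of $A$. The difficulty is that its coefficients are nonlinear in $A$ and its noise covariance is unknown.

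## 4 Reduction Guarantees

### 4.1 Main Results

**Theorem 4.1.** *There are $c,C>0$, depending only on $K$, with the following property. Let $T\ge Cp$, and let $Z\in\mathbb R^{p\times n}$ be any given matrix with $n\le cT$ and $\|Z\|^2\le cT$. From one trajectory of (3), a procedure produces*
$$AZ+\Xi_A^{1/2}G,\qquad\text{where}\quad \Xi_A=I+\frac{I+A^\top A}{100(1+2K)^2},$$
*with error $e^{-cT}$. In particular, $I\preceq\Xi_A\preceq1.01\,I$.*

The design $Z$ is ours to choose, and we may assume $C\ge 9/c$. A standard Gaussian $Z$ with $n=\lfloor cT/9\rfloor$ columns satisfies the norm bound except with probability $e^{-n/2}$. This gives $n$ independent samples from (1). The choice $Z=\sqrt h\,I_p$ gives the denoising model
$$\tilde A=A+h^{-1/2}\,\Xi_A^{1/2}G,\qquad h=cT.\tag{5}$$

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $\ell=\log(2p/\delta)$. If $T\ge C(p+\ell)\ell$, then Theorem 4.1 holds with $\Xi_A$ replaced by $I$ and with error $\delta$. The constants again depend only on $K$.*

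For the lower bound, let $U$ be the cyclic shift on $\mathbb R^{p-2}$. Let $A_\pm$ be the $p\times p$ matrices with upper left block $U$, entry $(p,p-1)$ equal to $\pm\frac12$, and zeros elsewhere. They have norm one and at most one nonzero entry per row.

**Theorem 4.3.** *Let $1\le T\le p-3$ and $\varepsilon>0$. For every estimator of the sign of $A_{p,p-1}$, there is a stable matrix $A$ within distance $\varepsilon$ of $A_+$ or $A_-$, with $|A_{p,p-1}|=\frac12$, such that the estimator errs on the stationary trajectory with probability at least $\frac12-\varepsilon$.*

The next result goes in the reverse direction.

**Theorem 4.4.** *Let $T\ge p$ and $x_0=0$. Suppose that $A$ is stable and $\sup_\omega\|(I-Ae^{-i\omega})^{-1}\|^2\le\mathscr M$. From $A+G/\sqrt{9\mathscr MT}$, a procedure produces the trajectory (3) with error $e^{-T/2}$.*

Finally, consider a stable stationary model (2) of any order, with unknown $\Sigma\succ0$, observed for $T$ transitions. Put $k=dp$ and $B=[A_1,\dots,A_d]$. Let $X_t\in\mathbb R^k$ stack $x_{t-1},\dots,x_{t-d}$. Let $\Gamma$ be its covariance and $\rho_X(\omega)=\sum_j\operatorname{Cov}(X_{t+j},X_t)e^{-ij\omega}$ its spectral density. Assume $\rho_X(\omega)\preceq\kappa\Gamma$ for all $\omega$, with $\kappa$ known. In the notation of [1], any $\kappa\ge\mathscr M/\mathscr L$ is admissible.

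**Theorem 4.5.** *Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(2k/\delta)$, and let $T\ge C_{\kappa,\varepsilon}(k+\ell)\ell$. In the setting just described, a procedure produces, with error $\delta$, a pair $(\tilde B,H)$ such that*
$$\tilde B=B+\Sigma^{1/2}GH^{-1/2},\qquad G\text{ is independent of }H,\qquad H\succeq(1-\varepsilon)T\,\Gamma .$$

Least squares on $T$ independent transitions has a law of the same form, with $H\approx T\Gamma$.

### 4.2 Discussion

Fix any set $\mathcal A\subset\{\|A\|\le K\}$ and any loss with values in $[0,1]$. An example is the indicator that the error in some norm exceeds a threshold. Let $\mathcal R_{\rm VAR}(T)$ be the minimax risk from a trajectory with $x_0=0$, and let $\mathcal R_{\rm den}(h)$ be the minimax risk from $A+G/\sqrt h$. Under the condition of Theorem 4.2,
$$\mathcal R_{\rm VAR}(T)\le\mathcal R_{\rm den}(cT)+\delta .$$
If every $A\in\mathcal A$ also satisfies the assumption of Theorem 4.4, then
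$$\mathcal R_{\rm VAR}(T)\ge\mathcal R_{\rm den}(9\mathscr MT)-e^{-T/2}.$$
Both inequalities follow by composing a decision rule with the relevant procedure. The composition also preserves polynomial running time.

Theorem 4.3 shows that $T\ge Cp$ is optimal up to the constant when $K>1$. Indeed, take $n$ samples from (1) with $z_i\sim N(0,I)$, $\|A\|\le2$, $|A_{p,p-1}|=\frac12$ and noise covariance at most $1.01I$. The statistic $n^{-1}\sum_iy_{i,p}z_{i,p-1}$ has mean $A_{p,p-1}$ and variance at most $6/n$. For $n=100$ its sign is wrong with probability at most $0.24$. Hence, for $T\le p-3$, no procedure produces 100 such samples with error $1/4$.

This lower bound applies to any norm ball containing $A_\pm$ in its interior. It does not concern exactly sparse matrices or uniformly stable models, where estimation with $T\ll p$ can be possible. Our reductions do not replace results such as [4] in that regime.

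### 4.3 Special Cases

Assume (3) and $T\ge Cp$, and write (5) as $\tilde A=A+W$. Let $w(\mathcal S)=\mathbb E\sup_{V\in\mathcal S}\langle G,V\rangle$ be the Gaussian width of a set $\mathcal S$ of Frobenius radius $r$. Gaussian comparison and concentration give, with probability at least $1-e^{-u^2/2}-e^{-cT}$,
$$\sup_{V\in\mathcal S}\langle W,V\rangle\le\sqrt{1.01/h}\,\big(w(\mathcal S)+ru\big).\tag{6}$$

#### 4.3.1 Any norm

Let $R$ be any norm on matrices, not necessarily row-separable, with unit ball $\Omega_R$. Let $\lambda$ be twice the right side of (6) for $\mathcal S=\Omega_R$, and let $\hat A$ minimize $\frac12\|\tilde A-A'\|_F^2+\lambda R(A')$ over $A'$. The optimality condition gives, for $\Delta=\hat A-A$,
$$\|\Delta\|_F^2\le\langle W,\Delta\rangle+\lambda\big(R(A)-R(A+\Delta)\big).$$
On the event (6), it follows that $\|\Delta\|_F^2\le\frac32\lambda R(\Delta)$ and that $\Delta$ lies in $\Omega_E=\{\Delta:R(A+\Delta)\le R(A)+\frac12R(\Delta)\}$. With $\Psi=\sup_{\Omega_E\setminus\{0\}}R(\Delta)/\|\Delta\|_F$, we obtain
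$$\|\hat A-A\|_F\le C_K\,\Psi\,\frac{w(\Omega_R)+ru}{\sqrt T}.$$
This has the form of the bound in [1], with no spectral quantity in the constant. It gives the rate $\sqrt{s\log p/T}$ for $s$ nonzero entries, and $\sqrt{p\operatorname{rank}(A)/T}$ for the nuclear norm.

#### 4.3.2 Convex constraints

Suppose $A$ lies in a closed convex set, and let $\hat A$ be the projection of $\tilde A$ on that set. Then $\|\Delta\|_F^2\le\langle W,\Delta\rangle$. By (6), $\|\hat A-A\|_F\le C_K(w(\mathcal S)+u)/\sqrt T$, where $\mathcal S$ is the tangent cone at $A$ intersected with the unit ball. For $T\ge Cp$ this covers the marginally stable case left open in [5], with a different estimator.

#### 4.3.3 Inference

Append zero columns to $Z=\sqrt h\,I_p$. The corresponding outputs are pure noise and estimate the variance in each row. Every entry of $A$ then has a Student confidence interval, of length $O_K(T^{-1/2})$ with high probability, whose coverage is within $e^{-cT}$ of the nominal level. This holds uniformly over stable, unit-root and explosive models in (3).

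Under Theorem 4.2 the $p^2$ entries of $\tilde A$ are independent with known variance. The Benjamini–Hochberg rule at level $\alpha$ then controls the false discovery rate for the Granger causality graph at level $\alpha+\delta$.

### 4.4 Proof Sketch

A fixed-design Gaussian regression can be rotated to any other design with a smaller Gram matrix, even when its noise covariance is unknown. We apply this to (4), placing a fresh Gaussian vector in the past and zero in the future. The result is an independent sample from a well-conditioned Gaussian law whose precision matrix has $-A$ as a block.

Write this precision matrix as $L^\top\Lambda L$, with $L$ triangular and $\Lambda$ diagonal. Successive regressions give $L$ in Gaussian noise with unknown row variances $\Lambda^{-1}$. Substituting estimates of these variances would not give exact Gaussian laws. We instead use a scalar construction with exponentially small error to obtain $\Lambda L$ in white noise. One more change of design multiplies the two factors and proves Theorem 4.1. For Theorem 4.2 we generate the missing part of the noise covariance by a power series.

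## 5 Conclusions

For first-order Gaussian VAR models with known noise covariance and bounded transition matrix, temporal dependence costs at most a constant factor in sample size once $T\gtrsim p\log p$, in every decision problem with bounded loss. If a 1% change in the noise covariance is allowed, the same holds from $T\ge Cp$, and this threshold is sharp up to the constant.

We have not optimized the constants, which are too small for practical use. We do not know whether the logarithm in Theorem 4.2 is necessary. Non-Gaussian noise is not covered, nor are unstable models of higher order or with unknown noise covariance.

# Appendix

## A Gaussian Sources

If both dimensions of $G$ are at most $h$, then by [28]
$$\mathbb P(\|G\|>3\sqrt h)\le e^{-h/2}.\tag{7}$$

A *source* is a matrix $Y=MP+S^{1/2}G$ whose design $P\in\mathbb R^{k\times N}$ is observed and independent of $G$. The coefficient $M$ and the noise covariance $S$ may be unknown. We call $PP^\top$ the *budget*.

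**Lemma A.1.** *Let at most $N-k$ queries $q_1,q_2,\ldots\in\mathbb R^k$ be made, each depending on earlier answers and on randomness independent of the source noise. As long as $\sum_iq_iq_i^\top\preceq PP^\top$, a procedure can return the answers $Mq_i+S^{1/2}g_i$, where $g_i$ is standard Gaussian and independent of $P$, of that randomness and of the earlier answers. If $S$ is known, the number of queries is unrestricted.*

*Proof.* Let $P_1=[(PP^\top-q_1q_1^\top)^{1/2},\,0]\in\mathbb R^{k\times(N-1)}$. The rows of $[P_1,q_1]$ and the rows of $P$ have the same inner products. Hence $[P_1,q_1]=PO$ for an orthogonal matrix $O$ computed from $P$ and $q_1$, and
$$YO=M[P_1,q_1]+S^{1/2}GO .$$
Given $P$ and the external randomness, $GO$ is standard Gaussian. Return the last column. The other columns form a source with design $P_1$ whose noise is independent of this answer, so the step can be repeated. If $S$ is known, first append columns of pure noise with zero design. ∎

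A procedure stops with failure if a budget is exceeded. We compare it with an ideal procedure in which exact answers continue to be supplied. The two coincide unless the ideal procedure exceeds a budget, so the probability of that event bounds the error. All laws below are computed for the ideal procedure.

**Lemma A.2.** *Let $N\ge150k$. Suppose the entries of $P\in\mathbb R^{k\times N}$ are jointly Gaussian, with any mean and with covariance at least $\sigma^2I_{kN}$. Then $PP^\top\succeq(\sigma^2N/8)I$ with probability at least $1-e^{-N/64}$.*

*Proof.* Take $\sigma=1$. In law, $P=P'+G$ with $P'$ independent of $G$. Condition on $P'$. For a unit vector $u$, rotate $\mathbb R^k$ so that $u=e_1$. Then $1/(u^\top(PP^\top)^{-1}u)$ is the squared distance from the first row to the span of the others.

Given the other rows, this is a noncentral chi-square variable with $N-k+1\ge N/2$ degrees of freedom. It stochastically dominates the central one, so it is below $N/4$ with probability at most $e^{-N/32}$. A union bound over a $\frac14$-net of size $9^k$ gives $\|(PP^\top)^{-1}\|\le8/N$, except with probability $9^ke^{-N/32}\le e^{-N/64}$. ∎

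No upper bound on $P$ is needed here. This is what allows explosive trajectories.

## B From the Trajectory to an Independent Sample

Put $\nu=100(1+2K)^2$ and
$$\Pi_A=\frac1\nu\begin{pmatrix}I+A^\top\Theta^{-1}A&-A^\top\\-A&\Theta\end{pmatrix}.$$
We have $\nu\Pi_A=F^\top F$, where
$$F=\begin{pmatrix}I&0\\-\Theta^{-1/2}A&\Theta^{1/2}\end{pmatrix},\qquad F^{-1}=\begin{pmatrix}I&0\\ \Theta^{-1}A&\Theta^{-1/2}\end{pmatrix}.$$
Since $\|F\|\le1+2K$ and $\|F^{-1}\|\le1+K$,
$$\frac{1}{\nu(1+K)^2}\,I\preceq\Pi_A\preceq\frac1{100}\,I.\tag{8}$$

**Lemma B.1.** *If $T\ge C_Kp$, a procedure produces from (3) at least $c_KT$ independent vectors with law $N(0,\Pi_A^{-1})$, with error $e^{-c_KT}$.*

*Proof.* Let $N_0=\lfloor T/3\rfloor$. For $i\le N_0$, let column $i$ of $Y$ be $x_{3i-1}$, and let column $i$ of $P$ stack $x_{3i-2}$ and $x_{3i}$. Condition on $x_0$. By (4), $Y$ is a source with design $P$, coefficient $\Theta^{-1}[A,A^\top]$ and noise covariance $\Theta^{-1}$.

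The vector $(x_1,\dots,x_{3N_0})$ is Gaussian with precision matrix $J^\top J$, where $J$ has blocks $I$ on the diagonal and $-A$ just below it. As $\|J\|\le1+K$, its covariance is at least $(1+K)^{-2}I$. The entries of $P$ are distinct coordinates of this vector. By Lemma A.2, the budget is at least $\frac{N_0}{8(1+K)^2}I$, except with probability $e^{-N_0/64}$.

Let $N=\lfloor N_0/(72(1+K)^2)\rfloor$, so that $p\le N\le N_0-2p$. Draw independent $z_1,\dots,z_N\sim N(0,I_p)$ and make the queries $(z_i,0)$. By (7), they respect this budget except with probability $e^{-N/2}$. The answers are $y_i=\Theta^{-1}Az_i+\Theta^{-1/2}g_i$. Thus $(z_i,y_i)=F^{-1}(z_i,g_i)$, and the vectors $\sqrt\nu\,(z_i,y_i)$ have the required law. ∎

## C From a Precision Matrix to a Regression

### C.1 A scalar reduction

**Lemma C.1.** *Let $0<\theta\le1/100$ be unknown, and put $r=\lfloor N/224\rfloor$. From $N$ independent $N(0,1/\theta)$ variables, a procedure produces $r$ variables with law $N(0,1/(1-\theta))$ and $r$ variables with law $N(\theta,1)$, all independent. The error is $Ce^{-cN}$, with universal constants.*

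*Proof.* We may assume $r\ge1$. Put $n=\lfloor N/4\rfloor$ and $m=\lfloor n/4\rfloor$. Half the sum of the squares of two inputs is exponential with rate $\theta$, so we have $2n$ independent such variables. Use the first $n$ as interarrival times of a Poisson process. Its number of points $X$ in $[0,n]$ is Poisson with mean $n\theta$. We observe $X$ whenever $X\le n/4$, and we stop with failure otherwise.

*Step 1: coins of bias $\theta$.* Write $(x)_j=x(x-1)\cdots(x-j+1)$. Let $\mathcal U$ be the linear map on polynomials that sends $\theta^j$ to $(x)_j/n^j$. Then $\mathbb E\,\mathcal U[f](X)=f(\theta)$ and $\mathcal U[\theta f](x)=\frac xn\,\mathcal U[f](x-1)$. Define
$$a(x,y)=\mathcal U[(1-\theta)^y](x)=\sum_{j\ge0}\frac{(-1)^j(x)_j(y)_j}{j!\,n^j}.$$
For $0\le i\le m$, let
$$\pi(i\mid x)=\mathcal U\Big[\tbinom mi\theta^i(1-\theta)^{m-i}\Big](x)=\binom mi\frac{(x)_i}{n^i}\,a(x-i,m-i).$$
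These numbers sum to one over $i$ and vanish for $i>x$. Their expectations at $x=X$ are the $\mathrm{Bin}(m,\theta)$ probabilities.

We claim that they are nonnegative when $x\le n/4$. The function $a$ is symmetric, equals one when $x=0$ or $y=0$, and satisfies
$$a(x,y)=a(x,y-1)-\tfrac xn\,a(x-1,y-1).$$
For integers $0\le x,y\le n/4$, we show by induction on $x+y$ that $a(x,y)>0$, that $a(x,y)\ge\frac12a(x,y-1)$ if $y\ge1$, and that $a(x,y)\ge\frac12a(x-1,y)$ if $x\ge1$. This is clear if $x=0$ or $y=0$. Otherwise the induction hypothesis gives $a(x-1,y-1)\le2a(x,y-1)$, so the recurrence gives $a(x,y)\ge\frac12a(x,y-1)>0$. The other inequality follows by symmetry, and the claim is proved.

When $X\le n/4$, draw $i$ from $\pi(\cdot\mid X)$. For every integer $x\ge0$ we have $\sum_i|\pi(i\mid x)|\le(1+2x/n)^m\le e^{x/2}$. The distance of the output from $\mathrm{Bin}(m,\theta)$ is therefore at most
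$$\mathbb E\big[e^{X/2}\mathbf 1_{\{X>n/4\}}\big]\le e^{-n/8}\,\mathbb Ee^X=e^{-n/8+n\theta(e-1)}\le e^{-n/10}.$$
Placing $i$ heads uniformly among $m$ positions gives $m$ independent coins with heads probability $\theta$.

*Step 2: the complementary precision.* Add one independent $\mathrm{Exp}(1)$ variable per coin, up to and including the next tail. The sum $E$ is exponential with rate $1-\theta$. If $\varphi$ is a uniform angle, then $\sqrt{2E}\cos\varphi\sim N(0,1/(1-\theta))$.

*Step 3: a Gaussian with mean $\theta$.* Draw $z$ from the density proportional to $\phi(z)e^{\max(z,0)}$, where $\phi$ is the standard normal density. If $z<0$, accept when a fresh $\mathrm{Exp}(\theta)$ variable exceeds $|z|$. If $z\ge0$, accept when a fresh $\mathrm{Exp}(1-\theta)$ variable exceeds $z$. The accepted value has density proportional to $\phi(z)e^{\theta z}$, so its law is $N(\theta,1)$. Each trial succeeds with probability at least $1/(\frac12+\sqrt e)>\frac13$.

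With unlimited supplies, Steps 2 and 3 give exactly the required outputs. Except with probability $Ce^{-cr}$, they use at most $6r\le n$ trials, at most $7r$ variables of rate $1-\theta$, and at most $14r\le m$ coins. ∎

### C.2 The matrix reduction

**Proposition C.2.** *Let $\Pi$ be an unknown $k\times k$ matrix with $\mu I\preceq\Pi\preceq I/100$, where $\mu>0$ is known. Let $N\ge C_\mu k$, and let $Q\in\mathbb R^{k\times n}$ satisfy $\max(n,\|Q\|^2)\le c_\mu N$. From $N$ independent $N(0,\Pi^{-1})$ vectors, a procedure produces $\Pi Q+(I+\Pi)^{1/2}G$ with error $e^{-c_\mu N}$.*

*Proof.* For $v\sim N(0,\Pi^{-1})$, regress $v_j$ on $v_1,\dots,v_{j-1}$. Let $\gamma_j$ be the coefficient vector and $1/\lambda_j$ the residual variance. Then $\mu\le\lambda_j\le1/100$. Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $L$ have rows $L_j=(-\gamma_j^\top,1,0,\dots,0)$. The residual vector $Lv$ has covariance $\Lambda^{-1}$, so
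$$\Pi=L^\top\Lambda L,\qquad\|L\|\le\mu^{-1/2}.$$
Put $h=\mu N/18000$ and $h'=\mu h/32$. We choose the constants so that $\max(k,n,\|Q\|^2)\le h'$.

*Step 1: observations of $L$.* Let $\tilde Q=[Q,\sqrt h\,I_k,0]$, with $\lfloor N/2\rfloor$ zero columns. It has at most $N-k$ columns, and $\|\tilde Q\|^2\le N/8$. Let $V\in\mathbb R^{k\times N}$ be the data matrix. By Lemma A.2, $VV^\top\succeq(N/8)I$ except with probability $e^{-N/64}$, and the same bound then holds for all principal submatrices.

Row $j$ of $V$ is a source with coefficient $\gamma_j^\top$ and noise variance $1/\lambda_j$. Its design consists of the first $j-1$ rows of $V$. Query the first $j-1$ coordinates of each column of $\tilde Q$, and subtract the answers from row $j$ of $\tilde Q$. Given the earlier rows of $V$ and the earlier outputs, the result has law $N(L_j\tilde Q,\lambda_j^{-1}I)$. This law does not depend on the conditioning, so the outputs are independent over $j$. We obtain three independent matrices,
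$$Y_1=LQ+\Lambda^{-1/2}G_1,\qquad Y_2=\sqrt h\,L+\Lambda^{-1/2}G_2,\qquad Y_3=\Lambda^{-1/2}G_3 .$$

*Step 2: $\Lambda L$ in white noise.* Apply Lemma C.1 to row $j$ of $Y_3$, with $\theta=\lambda_j$. It gives a row vector $b_j\sim N(0,(1-\lambda_j)^{-1}I_k)$ and at least $N/500$ variables with law $N(\lambda_j,1)$. The latter form a scalar source with coefficient $\lambda_j$, unit noise variance and budget at least $N/500$.

Let $y_j$ be row $j$ of $Y_2$, and query the $k$ entries of $y_j-b_j$. This vector has mean $\sqrt h\,L_j$ and covariance $\sigma_j^2I$ with $\sigma_j^2\le2/\mu$. By (7), its squared norm is at most $36h/\mu=N/500$, except with probability $e^{-h/2}$. Adding $b_j$ to the answers gives
$$\lambda_jy_j+(1-\lambda_j)b_j+g_j ,$$
where $g_j$ is a fresh standard Gaussian vector. This is Gaussian with mean $\sqrt h\,\lambda_jL_j$ and covariance $\big(\lambda_j+(1-\lambda_j)+1\big)I=2I$. Stacking the rows and dividing by $\sqrt2$ gives $\sqrt{h/2}\,\Lambda L+G_4$, independent of $Y_1$.

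*Step 3: the product.* The transpose of the last matrix is a source with coefficient $L^\top\Lambda$, known noise covariance $I$ and budget $(h/2)I$. Query the columns of $Y_1$. By (7), $\|Y_1\|^2\le16h'/\mu=h/2$ except with probability $e^{-h'/2}$. The answers are
$$L^\top\Lambda Y_1+G_5=\Pi Q+L^\top\Lambda^{1/2}G_1+G_5 .$$
The noise columns are independent, with covariance $\Pi+I$.

The total error is at most $e^{-N/64}+k(Ce^{-cN}+e^{-h/2})+e^{-h'/2}\le e^{-c_\mu N}$. ∎

### C.3 Proof of Theorem 4.1

Apply Lemma B.1, and then Proposition C.2 with $k=2p$, $\Pi=\Pi_A$ and $Q=\binom{-\nu Z}{0}$. By (8), $\mu$ depends only on $K$. The last $p$ rows of $\Pi_AQ$ equal $AZ$. The lower right block of $I+\Pi_A$ is $I+\Theta/\nu=\Xi_A$. Return the last $p$ rows of the output. ∎

## D Making the Noise White

**Lemma D.1.** *Let $0\prec\Pi\preceq I/100$ be $k\times k$, let $m\ge1$ be an integer, and let $N\ge Cm(k+m)$. From $N$ independent $N(0,\Pi^{-1})$ vectors, a procedure produces the $k\times k$ matrix $(8I-\Pi)^{1/2}G$ with error $Cke^{-m}$. The constant is universal.*

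*Proof.* Add an independent $g_i\sim N(0,I)$ to the $i$th vector and call the sum $u_i$. Then
$$g_i\mid u_i\sim N(Mu_i,\,I-M),\qquad M=(I+\Pi^{-1})^{-1}.$$
So the $g_i$ form a source with coefficient $M$, noise covariance $I-M$ and design $[u_1,\dots,u_N]$. By Lemma A.2 its budget is at least $(N/8)I$, except with probability $e^{-N/64}$. Put $D=2M$. Then $\|D\|\le1/50$ and $\Pi=D(2I-D)^{-1}$.

Define
$$\Phi(z)=8-\frac z{2-z}-\frac4m\Big(1-\frac z2\Big)\sum_{j=0}^{m-1}z^{2j}.$$
For $|z|\le1$ we have $|\Phi(z)-8|\le7$. Hence $f=\sqrt\Phi$ is analytic near the closed unit disc. Its Taylor coefficients $f_j$ are real and satisfy $\sum_jf_j^2\le15$.

Draw a $k\times k$ matrix $G_*$ and set $Y_m=0$. For $j=m-1,\dots,0$, query the columns of $\sqrt m\,Y_{j+1}$, multiply the answers by $2/\sqrt m$, and add $f_jG_*$. This gives
$$Y_j=f_jG_*+DY_{j+1}+\tfrac2{\sqrt m}(I-M)^{1/2}G_j .$$
Write $f_{<m}$ for the Taylor polynomial of degree $m-1$. The columns of $Y_0$ are independent centered Gaussian vectors with covariance
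$$f_{<m}(D)^2+\frac4m\Big(I-\frac D2\Big)\sum_{j<m}D^{2j}=8I-\Pi+f_{<m}(D)^2-f(D)^2 .$$
The difference of the last two terms has norm at most $C\,50^{-m}$, and $8I-\Pi\succeq7I$. Pinsker's inequality in dimension $k^2$ bounds the distance from the target law by $Ck\,50^{-m}$.

It remains to check the budget. By (7), the matrices $G_*,G_0,\dots,G_{m-1}$ all have norm at most $b=3\sqrt{k+4m}$, except with probability $(m+1)e^{-2m}\le e^{-m}$. In that case
$$\|Y_j\|\le b\big(|f_j|+2/\sqrt m\big)+\|Y_{j+1}\|/50 .$$
The triangle inequality in $\ell_2$ gives $\sum_j\|Y_j\|^2\le49b^2$. The $km\le N-k$ queries therefore use a budget of at most $49mb^2\le N/8$. ∎

**Proof of Theorem 4.2.** Split the sample from Lemma B.1 into two halves. As in Appendix C.3, the first half gives $\sqrt h\,A+(I+\Theta/\nu)^{1/2}G_1$, with $h=c_KT$. Apply Lemma D.1 to the second half, with $m=\lceil\log(C'p/\delta)\rceil$ for a large universal $C'$. The lower left block of its output has the law of $(8I-\Theta/\nu)^{1/2}G_2$.

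The sum of the two matrices has the law of $\sqrt h\,A+3G$, and the total error is at most $\delta$. Dividing by 3 gives a source with coefficient $A$, known noise covariance $I$ and budget $(h/9)I$. Query the columns of $Z$. ∎

## E Stable Models

### E.1 Proof of Theorem 4.4

After scaling, the observation is a source with coefficient $A$, noise covariance $I$ and budget $9\mathscr MT\,I$. Starting from $x_0=0$, query $x_{t-1}$ and call the answer $x_t$. The ideal procedure generates (3) exactly.

The entries of $X=[x_1,\dots,x_T]$ are obtained from the noise by a section of the block Toeplitz operator with symbol $(I-Ae^{-i\omega})^{-1}$. Their covariance is therefore at most $\mathscr MI$. Anderson's inequality and (7) give
$$\mathbb P(\|X\|^2>9\mathscr MT)\le\mathbb P(\|G\|>3\sqrt T)\le e^{-T/2}.\qquad∎$$

### E.2 Proof of Theorem 4.5

Put $\eta=\varepsilon/10$. Split the transitions $(X_t,x_t)$ into three consecutive parts, of lengths $\lceil\eta T\rceil$, $N=T-2\lceil\eta T\rceil$ and $\lceil\eta T\rceil$. Let $\Gamma_0$ and $\Gamma_1$ be the averages of $X_tX_t^\top$ over the first and second parts.

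*Step 1: concentration.* For a unit vector $u$, any $n$ consecutive values of $u^\top\Gamma^{-1/2}X_t$ have a covariance matrix with trace $n$ and norm at most $\kappa$. By the Hanson–Wright inequality, their mean square differs from one by more than $\tau\le1$ with probability at most $2e^{-cn\tau^2/\kappa}$. A $\frac14$-net then gives, with probability at least $1-\delta/8$,
$$\|\Gamma^{-1/2}\Gamma_i\Gamma^{-1/2}-I\|\le\tau:=C\sqrt{\frac{\kappa(k+\ell)}{\eta T}}\le\frac\eta8,\qquad i=0,1.\tag{9}$$

*Step 2: a small independent sample.* Let $\mathbf A$ be the companion matrix and $E=\Gamma^{-1/2}\mathbf A\Gamma^{1/2}$. Stationarity gives $\|E\|\le1$. The spectral density $\tilde\rho=\Gamma^{-1/2}\rho_X\Gamma^{-1/2}$ has Fourier coefficients $E^j$ for $j\ge0$, and $0\preceq\tilde\rho\preceq\kappa I$. For a unit vector $u$, Parseval's identity gives
$$\sum_{j\ge0}\|E^ju\|^2\le\frac1{2\pi}\int_0^{2\pi}\|\tilde\rho(\omega)u\|^2\,d\omega\le\kappa .$$
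The terms are nonincreasing, so $\|E^j\|\le\frac12$ for $j=\lceil4\kappa\rceil$.

For $b\ge\lceil4\kappa\rceil$, the Markov property shows that the mutual information between $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+b}$ is
$$-\tfrac12\log\det\big(I-E^b(E^b)^\top\big)\le k\|E^b\|^2 .$$
From the third part keep $n_0=\lceil C\kappa(k+\ell)/\eta^2\rceil$ transitions, each preceded by a gap of length $b=\lceil C\kappa\log(n_0k/\delta)\rceil$. They fit by the assumption on $T$. By the chain rule and Pinsker's inequality, we may treat them as independent of each other and of the first two parts, with error $\delta/4$.

These transitions form a source with coefficient $B$ and noise covariance $\Sigma$. By Lemma A.2 its budget is at least $n_0\Gamma/8$, except with probability $\delta/4$.

*Step 3: correction.* Put
$$V=(1+\eta)\Gamma_0,\qquad D=(V-\Gamma_1)^{1/2},\qquad Q=\sqrt N(\Gamma_0-\Gamma_1)D^{-1}.$$
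On the event (9) we have $V-\Gamma_1\succeq\eta\Gamma/2$, and hence $QQ^\top\preceq(8N\tau^2/\eta)\Gamma\preceq n_0\Gamma/8$. Query the columns of $Q$, receive $BQ+\Sigma^{1/2}G_1$, and form
$$Y=N^{-1/2}\sum_tx_tX_t^\top+(BQ+\Sigma^{1/2}G_1)D=\sqrt N\,B\Gamma_0+W,$$
where the sum runs over the second part and
$$W=N^{-1/2}\sum_t\epsilon_tX_t^\top+\Sigma^{1/2}G_1D .$$

Thus $W=\sum_je_jv_j^\top$, where each $e_j\sim N(0,\Sigma)$ is independent of the past, each $v_j$ is determined by the past, and $\sum_jv_jv_j^\top=V$. To define $W$ outside the event (9), set the weights $X_t/\sqrt N$ to zero from the first time that $\sum_jv_jv_j^\top\preceq V$ would fail, and let $D$ be the square root of the remainder. This changes nothing on (9), and the identity $\sum_jv_jv_j^\top=V$ now always holds.

Condition on the first part. For any fixed $p\times k$ matrix $S$, the process
$$\exp\Big(i\sum_{j\le n}e_j^\top Sv_j+\tfrac12\sum_{j\le n}v_j^\top S^\top\Sigma Sv_j\Big)$$
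is a bounded martingale in $n$. Hence $W$ has conditional characteristic function $\exp(-\frac12\operatorname{tr}(S^\top\Sigma SV))$. That is, $W=\Sigma^{1/2}GV^{1/2}$ with $G$ independent of $\Gamma_0$.

Return $\tilde B=Y\Gamma_0^{-1}/\sqrt N$ and $H=N\Gamma_0/(1+\eta)$. When $\Gamma_0$ satisfies (9), we have $H\succeq(1-\varepsilon)T\Gamma$. Conditioning the ideal law on this event preserves the independence and costs at most $\delta/8$. The errors sum to less than $\delta$. ∎

## F Short Trajectories

**Proof of Theorem 4.3.** Write the state as $(z_t,u_t,y_t)\in\mathbb R^{p-2}\times\mathbb R\times\mathbb R$ and the noise as $(\zeta_t,\eta_t,\xi_t)$. For $s\in\{-1,1\}$, $v\in\mathbb R^{p-2}$ and $0<\rho<1$, consider the stationary solution of
$$z_t=\rho Uz_{t-1}+\zeta_t,\qquad u_t=\langle v,\rho Uz_{t-1}\rangle+\eta_t,\qquad y_t=\tfrac s2\big(u_{t-1}-\langle v,z_{t-1}\rangle\big)+\xi_t .$$
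The transition matrix is block triangular with spectral radius $\rho$, so it is stable. Its $(p,p-1)$ entry is $s/2$, and it tends to $A_\pm$ as $(\rho,v)\to(1,0)$. With $\tilde\eta_t=\eta_t-\langle v,\zeta_t\rangle$, we have
$$u_t=\langle v,z_t\rangle+\tilde\eta_t,\qquad y_t=\tfrac s2\,\tilde\eta_{t-1}+\xi_t .$$
Draw $v\sim N(0,\tau^2I)$. We modify the resulting law of the data twice.

First, replace $\tilde\eta_t$ by $\eta_t$ for $-1\le t\le T$. Given $v$ and the whole sequence $\zeta$, this shifts a standard Gaussian vector by $(\langle v,\zeta_t\rangle)_t$. The change in total variation is at most $\frac12\tau\sqrt{(T+2)(p-2)}\le\tau p/2$, for every $\rho$.

Second, let $Z=[z_0,\dots,z_T]$ and $\eta=(\eta_0,\dots,\eta_T)$. Given $Z$ and all the variables $\eta_t$ and $\xi_t$, the vector $u=(u_0,\dots,u_T)$ now has law $N(\eta,\tau^2Z^\top Z)$. Replacing its mean by zero costs at most
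$$\mathbb E\min\Big\{1,\ \frac{\|\eta\|}{2\tau\,\sigma_{\min}(Z)}\Big\}.\tag{10}$$
As $\rho\to1$, the matrix $\sqrt{1-\rho^2}\,Z$ converges in law to the matrix with columns $U^tg$, $0\le t\le T$, where $g$ is standard Gaussian. Since $T+1\le p-2$, these columns are linearly independent for $g=e_1$, and hence for almost every $g$. So $\sigma_{\min}(Z)\to\infty$ in probability, and (10) tends to zero for fixed $\tau$.

After both changes, the $y_t$ are independent $N(0,5/4)$ variables, independent of $(Z,u)$. The law of the data no longer depends on $s$. Thus, for a uniform sign $s$, every estimator has average error probability at least $\frac12-\tau p/2-o(1)$ as $\rho\to1$.

Choose $\tau$ small and then $\rho$ close to one. The average error is then at least $\frac12-\varepsilon/2$, and the transition matrix lies within $\varepsilon$ of $A_\pm$ with prior probability greater than $1-\varepsilon/2$. Some matrix in that neighborhood therefore has error probability at least $\frac12-\varepsilon$. ∎
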